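\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\setR}{\mathbf{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\ip}[2]{\langle}{\rangle}{#1, #2}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{The optimal Lipschitz constant of Pareto improvement for smooth strongly convex objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Pareto improvement map sends each point to a Pareto optimal point that is no worse in any objective.
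We determine how regular such a map can be for unconstrained problems whose objectives are strongly convex and have Lipschitz gradients.
With $m \ge 2$ objectives and condition number $\kappa \ge 2$, the best Lipschitz constant that can be guaranteed in all dimensions is $\sqrt{\kappa \log\log(16m)}$, up to absolute factors.
The upper bound is nonconstructive and needs no rank condition.
It is attained by a map that lowers every objective by at least half of the standard merit function.
For infinitely many objectives on a Hilbert space, with a compact Pareto set, Lipschitz continuity can be impossible, but the modulus of continuity $t \log^\beta(1/t)$ is attainable on bounded sets for every $\beta > 1/2$.
\end{abstract}

\section{Introduction}
In multiobjective optimization, several functions have to be minimized together.
A point is \emph{Pareto optimal} if no objective can be lowered without raising another one.
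A basic task is to replace a given point by a Pareto optimal one without making any objective worse, and descent methods~\cite{FS} are designed with this aim.
We call a rule that does so for every starting point a \emph{Pareto improvement map}.

Such maps arise from merit functions.
For objectives $F_i$, $i \in I$, Tanabe, Fukuda, and Yamashita~\cite{TFY} studied
\begin{equation} \label{eq:u0}
    u_0(x) \coloneqq \sup_{y} \inf_{i \in I} \{F_i(x) - F_i(y)\},
\end{equation}
which is now widely used to state convergence rates (e.g.,~\cite{TFYrates}).
For strongly convex objectives, the supremum is attained at a Pareto optimal point that lowers every objective by at least~$u_0(x)$.
Ideally, we would like a map with the following properties:
\begin{itemize}
    \item Its values are Pareto optimal;
    \item It lowers every objective by a fixed fraction of~$u_0$;
    \item It is Lipschitz continuous, so that an error in the starting point changes the outcome at most proportionally;
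    \item Its Lipschitz constant does not grow with the number of variables or objectives.
\end{itemize}

The known results fall short of this list.
The classical theorems on efficient sets, such as contractibility~\cite{Luc}, are topological.
Under a rank condition, the Pareto set of a smooth strongly convex problem is diffeomorphic to a simplex~\cite{Hamada}, but without it the set can be singular even for quadratics~\cite{RSM}.
For the maximizers in the regularized versions of~\eqref{eq:u0}, local H\"older continuity with exponent~$1/2$ was proved in~\cite{TFY}.
Svaiter~\cite{Svaiter} showed that this exponent is optimal for the steepest descent direction, and Huang and Chen~\cite{HC} obtained Lipschitz continuity of that direction under a nondegeneracy assumption.
Chen et al.~\cite{Chen} smoothed~\eqref{eq:u0} with the log-sum-exp function, at the price of an additive error proportional to the logarithm of the number of objectives.
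Problems with infinitely many objectives were proposed in~\cite{TFY} as a subject for further study.

We consider the unconstrained problem
\begin{equation} \label{eq:MOP}
    \min_{x \in H} \quad F(x) \coloneqq (F_i(x))_{i \in I},
\end{equation}
where $H$ is a real Hilbert space, and each $F_i \colon H \to \setR$ is strongly convex with modulus $\mu > 0$ and has an $L$-Lipschitz gradient.
We write $\kappa \coloneqq L/\mu$.
We show that, for finitely many objectives, the first three properties can always be achieved together, with a constant independent of the number of variables.
The dependence on the number $m$ of objectives cannot be removed, but its exact order is only $\sqrt{\log\log m}$.
For infinitely many objectives, Lipschitz continuity is replaced by the scale-invariant estimate
\begin{equation} \label{eq:modulus}
    \norm{R(x) - R(x')} \le A \norm{x - x'} \log^\beta \left( e + \frac{\sqrt{\max\{u_0(x), u_0(x')\}/L}}{\norm{x - x'}} \right)
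\end{equation}
for all $x \neq x'$.
Table~\ref{tab:results} summarizes the results, where $c$ and $C$ are positive absolute constants.
The maps in the middle column lower every objective by at least $u_0/2$, while the last column applies to all Pareto improvement maps.
The existence proofs do not give an algorithm, and the examples use a number of variables that grows with~$m$.

\begin{table}[htb]
    \centering
    \caption{Regularity of Pareto improvement maps for~\eqref{eq:MOP}}
    \label{tab:results}
    \small
    \renewcommand{\arraystretch}{1.4}
    \begin{tabular}{@{}p{0.24\textwidth}p{0.32\textwidth}p{0.36\textwidth}@{}}
        \hline
        Objectives & Always attainable & Not always attainable \\
        \hline
        $m \ge 2$, with $\kappa \ge 2$ & Lipschitz constant \newline $C\sqrt{\kappa \log\log(16m)}$ \newline (Theorem~\ref{thm:upper}) & Lipschitz constant below \newline $c\sqrt{\kappa \log\log(16m)}$ \newline (Theorem~\ref{thm:lower}) \\
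        Infinitely many, \newline compact Pareto set & \eqref{eq:modulus} with $\beta > 1/2$ \newline (Theorem~\ref{thm:infinite upper}) & \eqref{eq:modulus} with $0 \le \beta < 1/2$ \newline (Theorem~\ref{thm:infinite lower}) \\
        \hline
    \end{tabular}
\end{table}

Our proofs borrow several tools.
As in the Lipschitz extension theorems of Minty~\cite{Minty} and Ball~\cite{Ball}, we reduce a family of pairwise inequalities to a weighted average of them.
We use a fixed-point map modeled on that of Nash~\cite{Nash}, and a resolvent form of Ball's Markov type inequality.
The lower bound is built on the mod~$2$ homology cover of a graph of large girth, whose embedding in a Hamming cube is due to Arzhantseva, Guentner, and \v{S}pakula~\cite{AGS} (see also~\cite{Ostrovskii}).

The paper is organized as follows.
Section~\ref{sec:prelim} collects notation and basic facts.
Section~\ref{sec:upper} proves the existence of Lipschitz Pareto improvement maps, and Section~\ref{sec:lower} shows that their constant has the optimal order.
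Section~\ref{sec:infinite} treats infinitely many objectives.

\section{Preliminaries} \label{sec:prelim}
\subsection{Notations and definitions}
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.
We write $t_+ \coloneqq \max\{t, 0\}$ and denote the standard simplex of~$\setR^m$ by~$\Delta^m$.
For a nonnegative vector~$q$, the sum of its entries is~$\abs{q}$.
If $f$ is strongly convex with modulus~$\mu$ and has an $L$-Lipschitz gradient, then $B_f(x, y) \coloneqq f(x) - f(y) - \ip{\nabla f(y)}{x - y}$ satisfies~\cite[Section~2.1]{Nesterov}
\begin{equation} \label{eq:Bregman}
    \max\left\{ \frac{\mu}{2}\norm{x - y}^2, \frac{1}{2L}\norm{\nabla f(x) - \nabla f(y)}^2 \right\} \le B_f(x, y) \le \frac{L}{2}\norm{x - y}^2.
\end{equation}

We recall two theorems that will be needed for the lower bound.

\begin{theorem}[Wells~\cite{Wells}] \label{thm:Wells}
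    Let $\tau > 0$, and let finitely many points $z_v$ and vectors $U_v$ in a Euclidean space and numbers $\psi_v$ be given.
    Suppose that, for all $v, v'$,
    \[
        \psi_{v'} \le \psi_v + \frac{1}{2}\ip{U_v + U_{v'}}{z_{v'} - z_v} + \frac{\tau}{4}\norm{z_v - z_{v'}}^2 - \frac{1}{4\tau}\norm{U_v - U_{v'}}^2.
    \]
    Then, there is a function $\psi$ on the whole space with a $\tau$-Lipschitz gradient such that $\psi(z_v) = \psi_v$ and $\nabla\psi(z_v) = U_v$ for all~$v$.
\end{theorem}

Taking $\psi_v = 0$ gives the form that we use.

\begin{corollary} \label{cor:normal}
    Let $Z$ be a linear subspace of a Euclidean space.
    Suppose that finitely many $z_v \in Z$ and $U_v \in Z^\perp$ satisfy $\norm{U_v - U_{v'}} \le \tau\norm{z_v - z_{v'}}$.
    Then, some function $\psi$ with a $\tau$-Lipschitz gradient has $\nabla\psi(z_v) = U_v$ for all~$v$.
\end{corollary}

\begin{theorem}[Erd\H{o}s and Sachs~\cite{ES}] \label{thm:girth}
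    For every integer $g \ge 3$, there is a $3$-regular graph with at most $2^{Cg}$ vertices and no cycle of length at most~$g$.
\end{theorem}

\subsection{Pareto optimality and Pareto improvement}
Let $X^*$ be the set of Pareto optimal points of~\eqref{eq:MOP}.
If $y \neq x$ and $F_i(y) \le F_i(x)$ for all~$i$, then the midpoint of $x$ and $y$ lowers every objective by at least $\mu\norm{x - y}^2/8$.
Hence, for any index set~$I$, we have $x \in X^*$ if and only if $u_0(x) = 0$.

\begin{definition}
    A \emph{Pareto improvement map} is a map $R \colon H \to X^*$ such that $F_i(R(x)) \le F_i(x)$ for all $i \in I$ and $x \in H$.
\end{definition}

By the midpoint argument, such a map fixes every point of~$X^*$.
The next example shows why we assume smoothness.

\begin{example}
    Let $F_\pm(x) \coloneqq \norm{x - (\pm 1, 1)}^2/2 + \norm{x}$ on~$\setR^2$.
    Minimizing the weighted sums shows that the Pareto set is the curve $\gamma(t) = (1 - (1 + t^2)^{-1/2})(t, 1)$, $\abs{t} \le 1$.
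    For $t > 0$, a continuous Pareto improvement map sends the segment from $\gamma(-t)$ to $\gamma(t)$ onto a connected part of the curve, which must contain the origin.
    Since $\norm{\gamma(t)}/\norm{\gamma(t) - \gamma(-t)} \ge 1/(2t)$, the map is not Lipschitz continuous.
\end{example}

Now, let $I = \{1, \dots, m\}$.
For $\lambda \in \Delta^m$, we write $F_\lambda \coloneqq \sum_i \lambda_i F_i$ and denote its minimizer by~$z(\lambda)$.
We compare two weights by means of
\[
    D(\lambda, \lambda') \coloneqq -\ip{\lambda - \lambda'}{F(z(\lambda)) - F(z(\lambda'))}.
\]

\begin{lemma} \label{lem:basic}
    For $I = \{1, \dots, m\}$, the following statements hold.
    \begin{enumerate}
        \item[(i)] The map $z$ is continuous, $u_0(x) = \min_{\lambda \in \Delta^m} \{F_\lambda(x) - \min F_\lambda\}$, and $X^* = z(\Delta^m)$.
        \item[(ii)] The functions $\sqrt{F_\lambda - \min F_\lambda}$ and $\sqrt{u_0}$ are $\sqrt{L/2}$-Lipschitz continuous.
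        \item[(iii)] With $z = z(\lambda)$, $z' = z(\lambda')$, and $D = D(\lambda, \lambda')$, we have $\mu\norm{z - z'}^2 \le D$, $\norm{\nabla F_{\lambda'}(z)}^2 \le 2LD$, and
        \[
            \sum_{i} (\lambda_i + \lambda_i') \norm{\nabla F_i(z) - \nabla F_i(z')}^2 \le 2LD.
        \]
    \end{enumerate}
\end{lemma}
\begin{proof}
    (i): Continuity follows from $\mu\norm{z(\lambda') - z(\lambda)} \le \norm{\nabla F_{\lambda'}(z(\lambda))}$.
    The formula for~$u_0$ is Sion's minimax theorem~\cite{Sion}, and it gives the description of~$X^*$.

    (ii): For $f \coloneqq F_\lambda - \min F_\lambda$, inequality~\eqref{eq:Bregman} gives $\norm{\nabla f}^2 \le 2Lf$ and then $f(y) \le (\sqrt{f(x)} + \sqrt{L/2}\,\norm{y - x})^2$.
    The claim for~$u_0$ follows from~(i).

    (iii): We have $D = B_{F_\lambda}(z', z) + B_{F_{\lambda'}}(z, z')$, so it suffices to apply~\eqref{eq:Bregman}.
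\end{proof}

\section{Lipschitz continuous Pareto improvement} \label{sec:upper}
In this section, $I = \{1, \dots, m\}$ and $M \coloneqq \log(16m)$.
After dividing the objectives by~$L$, we assume that $L = 1$ and $\mu = 1/\kappa$.
We first improve finitely many points simultaneously.
Fix $\eps \in (0, 1)$, $\delta > 0$, and distinct points $x_v \in H$ indexed by a finite set~$V$ with at least two elements.
We set
\[
    s_v \coloneqq \sqrt{u_0(x_v) + \delta},
\]
so that $\abs{s_v - s_{v'}} \le \norm{x_v - x_{v'}}$ by Lemma~\ref{lem:basic}~(ii).

\subsection{An equilibrium of weights}
We assign a weight $\lambda_v \in \Delta^m$ to each point, and write
\begin{gather*}
    z_v \coloneqq z(\lambda_v), \qquad D_{vv'} \coloneqq D(\lambda_v, \lambda_{v'}), \\
    \phi_v \coloneqq F(z_v) - F(x_v), \qquad r_{vi} \coloneqq \phi_{vi} - \ip{\lambda_v}{\phi_v}.
\end{gather*}
The weights will balance two effects.
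They are averaged along the pairs on which they differ most, and they are increased on the objectives that improve too little.

\begin{lemma} \label{lem:equilibrium}
    Let a number $\rho_{vv'} > 0$ be given for each unordered pair in~$V$.
    There exist weights $\lambda_v \in \Delta^m$, numbers $\omega_{vv'} = \omega_{v'v} \ge 0$ that are not all zero, nonnegative vectors $q_v \in \setR^m$, and $\Lambda \ge 0$ with the following properties.
    \begin{enumerate}
        \item[(i)] $D_{vv'} \le \Lambda^2 \rho_{vv'}$ for all pairs, with equality if $\omega_{vv'} > 0$.
        \item[(ii)] $\sum_{v'} \omega_{vv'} (\lambda_v - \lambda_{v'}) + \abs{q_v} \lambda_v = q_v$ for all~$v$.
        \item[(iii)] If $q_{vi} > 0$, then $r_{vi} > \eps s_v^2/2$.
        \item[(iv)] $F_i(x_v) - F_i(z_v) \ge u_0(x_v) - \eps s_v^2$ and $F_{\lambda_v}(x_v) - F_{\lambda_v}(z_v) \le 2s_v^2$ for all $v$ and~$i$.
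    \end{enumerate}
\end{lemma}
\begin{proof}
    For $K > 0$, put $q_{vi} \coloneqq K(r_{vi} - \eps s_v^2/2)_+$.
    This is a continuous function of~$\lambda_v$, and it satisfies~(iii).
    Let $\omega$ range over the simplex indexed by the unordered pairs.
    Consider the map that replaces $\omega$ by the projection of $(\omega_{vv'} + D_{vv'}/\rho_{vv'})$ onto this simplex, and each $\lambda_v$ by
    \[
        \frac{\lambda_v + \sum_{v'} \omega_{vv'} \lambda_{v'} + q_v}{1 + \sum_{v'} \omega_{vv'} + \abs{q_v}}.
    \]
    By Brouwer's theorem, it has a fixed point.
    There, (ii) holds and $\omega$ is supported on the pairs that maximize $D_{vv'}/\rho_{vv'}$.
    Denoting the maximum by~$\Lambda^2$, we get~(i).

    Taking the inner product of~(ii) with~$\phi_v$ gives
    \[
        K \sum_i (r_{vi} - \eps s_v^2/2)_+^2 \le \sum_i q_{vi} r_{vi} = \sum_{v'} \omega_{vv'} \ip{\lambda_v - \lambda_{v'}}{\phi_v} \le 2 \max_i \abs{\phi_{vi}}.
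    \]
    The right-hand side is bounded independently of~$K$.
    Since $s_v > 0$, a large~$K$ ensures that $r_{vi} \le \eps s_v^2$ for all $v$ and~$i$, that is,
    \[
        F_i(x_v) - F_i(z_v) \ge F_{\lambda_v}(x_v) - F_{\lambda_v}(z_v) - \eps s_v^2.
    \]
    Lemma~\ref{lem:basic}~(i) now gives the first part of~(iv).
    The minimum over~$i$ of the left-hand side is at most $u_0(x_v) \le s_v^2$, which gives the second part.
\end{proof}

It remains to bound~$\Lambda$, and we may assume that $\Lambda > 0$.
We call the pairs with $\omega_{vv'} > 0$ \emph{edges}.
For the estimates below, we replace~$V$ by one connected component that contains an edge, on which (i)--(iv) still hold.

For a function~$b$ from $V$ to a Hilbert space and an edge $\{v, v'\}$, write $\partial b \coloneqq b_v - b_{v'}$.
We omit the indices in sums over edges, and define
\[
    \cE(b, b') \coloneqq \sum \omega \ip{\partial b}{\partial b'}, \qquad \cD \coloneqq \sum \omega D, \qquad \cQ \coloneqq \sum_v \abs{q_v} s_v^2,
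\]
and $\cE(b) \coloneqq \cE(b, b)$.
Property~(ii) says that, for every $b \colon V \to \setR^m$,
\begin{equation} \label{eq:test}
    \cE(\lambda, b) = \sum_v \sum_i q_{vi} \bigl( b_{vi} - \ip{\lambda_v}{b_v} \bigr).
\end{equation}
In particular, $q$ is not identically zero.
Otherwise, $\cE(\lambda) = 0$, so $\lambda$ would be constant and $\Lambda = 0$.

\subsection{Two estimates for the equilibrium}
The first estimate is the only source of the dependence on~$m$.
For an edge $\{v, v'\}$, put
\[
    \bar{s} \coloneqq \max\{s_v, s_{v'}\}, \qquad \bar{\lambda}_i \coloneqq \max\{\lambda_{vi}, \lambda_{v'i}\}, \qquad \chi \coloneqq \Bigl( \sum_{i : \bar\lambda_i > 0} \frac{(\partial\lambda_i)^2}{\bar{\lambda}_i} \Bigr)^{1/2}.
\]
We have $\chi^2 \le 2$, and the Cauchy--Schwarz inequality gives
\begin{equation} \label{eq:CS}
    \sum_i \abs{\partial\lambda_i}\, t_i \le \chi \Bigl( \sum_i \bar{\lambda}_i t_i^2 \Bigr)^{1/2} \quad \text{for all } t \in \setR^m.
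\end{equation}

\begin{lemma} \label{lem:entropy}
    We have $\sum \omega \bar{s}^2 \chi^2 \le CM^2 (\cE(x) + \cQ)$.
\end{lemma}
\begin{proof}
    If $\lambda_{vi} = 0$, then Lemma~\ref{lem:equilibrium}~(ii) shows that $q_{vi} = 0$ and that $\lambda_{v'i} = 0$ at all neighbors of~$v$.
    By connectedness, we may discard such an index~$i$, and assume that all $\lambda_{vi}$ are positive.
    Take $b_{vi} \coloneqq s_v^2 \log\lambda_{vi} \le 0$ in~\eqref{eq:test}.
    The entropy of~$\lambda_v$ is at most $\log m$, so $\cE(\lambda, b) \le M\cQ$.

    Fix an edge and an index~$i$, and name the ends so that $\lambda_{vi} \ge \lambda_{v'i}$.
    Then,
    \begin{align*}
        \partial\lambda_i \, \partial b_i &= s_{v'}^2 \, \partial\lambda_i \log\frac{\lambda_{vi}}{\lambda_{v'i}} + (s_v^2 - s_{v'}^2) \, \partial\lambda_i \log\bar{\lambda}_i \\
        &\ge \Bigl( \frac{\bar{s}^2}{2} - (\partial s)^2 \Bigr) \frac{(\partial\lambda_i)^2}{\bar{\lambda}_i} - 2\bar{s} \, \abs{\partial s} \, \abs{\partial\lambda_i} \, \abs{\log\bar{\lambda}_i}.
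    \end{align*}
    Every $\lambda \in \Delta^m$ satisfies $\sum_i \lambda_i \log^2\lambda_i \le 4\log^2 m + 3 \le 4M^2$, as we see by using $t\log^2 t \le 3\sqrt{t}$ for the entries below~$m^{-2}$.
    Summing over~$i$ and applying~\eqref{eq:CS}, we obtain
    \[
        \ip{\partial\lambda}{\partial b} \ge \frac{\bar{s}^2\chi^2}{2} - 2(\partial s)^2 - 6M\bar{s}\chi\abs{\partial s} \ge \frac{\bar{s}^2\chi^2}{4} - CM^2(\partial s)^2.
    \]
    The claim follows by summing over the edges, because $\cE(s) \le \cE(x)$.
\end{proof}

Next, let $y \colon V \to H$ satisfy $\norm{y_v - x_v} \le s_v$, and define
\[
    e_{vi} \coloneqq \nabla F_i(y_v) - \nabla F_i(z_v), \qquad \nu_v \coloneqq \nabla F_{\lambda_v}(y_v) = \sum_i \lambda_{vi} e_{vi}.
\]
By~\eqref{eq:Bregman}, Lemma~\ref{lem:basic}~(ii), and Lemma~\ref{lem:equilibrium}~(iv), we have
\begin{equation} \label{eq:e}
    \norm{\nu_v}^2 \le \sum_i \lambda_{vi} \norm{e_{vi}}^2 \le 2\bigl(F_{\lambda_v}(y_v) - F_{\lambda_v}(z_v)\bigr) \le 9s_v^2.
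\end{equation}
Moreover, $F_{\lambda_v}(y_{v'}) - F_{\lambda_v}(y_v) \le \ip{\nu_v}{y_{v'} - y_v} + \norm{\partial y}^2/2$.
Adding the same inequality with $v$ and $v'$ exchanged and summing over the edges gives
\begin{equation} \label{eq:energy}
    \cE\bigl(\lambda, F(z) - F(y)\bigr) \le -\cD + \cE(y) - \cE(\nu, y).
\end{equation}
To control the last term, we show that $\nu$ can be smoothed at a logarithmic cost.

\begin{lemma} \label{lem:smoothing}
    Let $a \colon V \to H$ satisfy $\norm{\nabla F_{\lambda_{v'}}(z_v)} \le \norm{a_v - a_{v'}}$ for all $v, v' \in V$.
    For any numbers $\sigma_v \ge 0$ and any $\eta \in (0, 1)$, there is $\tilde{\nu} \colon V \to H$ such that
    \begin{multline*}
        \cE(\tilde{\nu}) + \sum_v \sigma_v \norm{\tilde{\nu}_v - \nu_v}^2 \\
        \le 9\eta^2 \sum_v \sigma_v s_v^2 + C\log(1/\eta) \bigl( \cE(x) + \cE(y) + \cE(a) + \cQ \bigr).
    \end{multline*}
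\end{lemma}
\begin{proof}
    For $t > 0$, define
    \[
        \Phi(t) \coloneqq \min_{b \colon V \to H} \Bigl\{ \cE(b) + \sum_v \abs{q_v} \norm{b_v}^2 + t \sum_v \sigma_v \norm{b_v - \nu_v}^2 \Bigr\}.
    \]
    Taking $b = 0$ and using~\eqref{eq:e}, we get $\Phi(\eta^2) \le 9\eta^2 \sum_v \sigma_v s_v^2$.
    We will prove that
    \begin{equation} \label{eq:Phi}
        t\Phi'(t) \le C\bigl( \cE(x) + \cE(y) + \cE(a) + \cQ \bigr).
    \end{equation}
    Integration over $[\eta^2, 1]$ then gives the lemma, with $\tilde{\nu}$ the minimizer for $t = 1$.

    Let $\mathcal{L}$ be the matrix of the form~$\cE$, and let $\mathcal{N}$ be the diagonal matrix with entries $n_v \coloneqq \abs{q_v} + t\sigma_v$.
    The matrix $\mathcal{L} + \mathcal{N}$ is positive definite, because the graph is connected and $q \neq 0$.
    Its off-diagonal entries are nonpositive, so its inverse~$G$ is symmetric with nonnegative entries.
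    Since $\mathcal{L}$ annihilates constants, $\sum_{v'} G_{vv'} n_{v'} = 1$.
    Thus, every function $b$ on~$V$ satisfies
    \begin{equation} \label{eq:Markov}
        \begin{split}
            \frac{1}{2} \sum_{v, v'} n_v G_{vv'} n_{v'} \norm{b_v - b_{v'}}^2 &= \ip{b}{(\mathcal{N} - \mathcal{N}G\mathcal{N})b} \\
            &= \min_{b'} \Bigl\{ \cE(b') + \sum_v n_v \norm{b'_v - b_v}^2 \Bigr\} \le \cE(b).
        \end{split}
    \end{equation}

    Put $P_{vv'} \coloneqq t G_{vv'} \sigma_{v'}$, and note that $\sum_{v'} P_{vv'} \le 1$.
    The minimizer in~$\Phi(t)$ is $P\nu$, and so $\Phi'(t) = \sum_v \sigma_v \norm{\nu_v - (P\nu)_v}^2$.
    Lemma~\ref{lem:equilibrium}~(ii) can be rewritten as
    \[
        \lambda_v = \sum_{v'} P_{vv'} \lambda_{v'} + \pi_v, \quad \text{where } \pi_v \coloneqq \sum_{v'} G_{vv'} q_{v'}.
    \]
    In particular, $0 \le \pi_v \le \lambda_v$.
    Substituting this into $\nu_v = \sum_i \lambda_{vi} e_{vi}$ yields
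    \[
        \nu_v - (P\nu)_v = \sum_{v'} P_{vv'} \bigl[ \nabla F_{\lambda_{v'}}(y_v) - \nabla F_{\lambda_{v'}}(y_{v'}) - \nabla F_{\lambda_{v'}}(z_v) \bigr] + \sum_i \pi_{vi} e_{vi}.
    \]
    Hence, the Cauchy--Schwarz inequality and~\eqref{eq:e} give
    \[
        \norm{\nu_v - (P\nu)_v}^2 \le 4\sum_{v'} P_{vv'} \bigl( \norm{y_v - y_{v'}}^2 + \norm{a_v - a_{v'}}^2 \bigr) + 18 s_v^2 \sum_{v'} G_{vv'} \abs{q_{v'}}.
    \]
    Multiply by~$t\sigma_v$ and sum over~$v$.
    By~\eqref{eq:Markov}, the first term contributes at most $8\cE(y) + 8\cE(a)$.
    In the second, we use $s_v^2 \le 2s_{v'}^2 + 2(s_v - s_{v'})^2$, $\sum_v t\sigma_v G_{vv'} \le 1$, and~\eqref{eq:Markov}, and obtain at most $36\cQ + 72\cE(s)$.
    This proves~\eqref{eq:Phi}.
\end{proof}

\subsection{The upper bound}
We can now prove the main existence result.

\begin{theorem} \label{thm:upper}
    Suppose that~\eqref{eq:MOP} has $m$ objectives, and let $\eps \in (0, 1)$.
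    There is a map $R \colon H \to X^*$ such that
    \[
        F_i(R(x)) \le F_i(x) - (1 - \eps) u_0(x)
    \]
    for all $i$ and~$x$, and
    \[
        \norm{R(x) - R(x')} \le C \sqrt{\frac{\kappa}{\eps} \log\frac{\log(16m)}{\eps}} \; \norm{x - x'}
    \]
    for all $x, x' \in H$.
    In particular, $\eps = 1/2$ gives a Pareto improvement map with Lipschitz constant at most $C\sqrt{\kappa\log\log(16m)}$.
\end{theorem}
\begin{proof}
    Apply Lemma~\ref{lem:equilibrium} with $\rho_{vv'} \coloneqq \norm{x_v - x_{v'}}^2$, so that $\cD = \Lambda^2 \cE(x)$.
    Put $T \coloneqq \cE(x) + \cD + \eps\cQ$, and let $0 < \eta \le \eps/28$ be chosen later.

    \emph{Step 1: Smoothing the starting points.}
    Let $y$ minimize $\cE(y)$ subject to $\norm{y_v - x_v} \le \eta s_v$ for all~$v$, and put $h \coloneqq y - x$.
    The optimality conditions give numbers $\sigma_v \ge 0$, which vanish unless $\norm{h_v} = \eta s_v$, such that $\cE(b, y) = -\sum_v \sigma_v \ip{b_v}{h_v}$ for all~$b$.
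    Taking $b = h$, we find
    \begin{equation} \label{eq:Pythagoras}
        \cE(x) = \cE(y) + \cE(h) + 2\sum_v \sigma_v \norm{h_v}^2, \qquad \sum_v \sigma_v \norm{h_v}^2 = \eta^2 \sum_v \sigma_v s_v^2.
    \end{equation}
    By Lemmas~\ref{lem:basic}~(iii) and~\ref{lem:equilibrium}~(i), we can use Lemma~\ref{lem:smoothing} with $a \coloneqq \sqrt{2}\Lambda x$, for which $\cE(a) = 2\cD$.
    The Cauchy--Schwarz inequality and~\eqref{eq:Pythagoras} then give
    \begin{equation} \label{eq:loss}
        \abs{\cE(\nu, y)} = \Bigl| \cE(\tilde{\nu}, y) - \sum_v \sigma_v \ip{\nu_v - \tilde{\nu}_v}{h_v} \Bigr| \le C\sqrt{\eps^{-1} \log(1/\eta) \, T \cE(x)}.
    \end{equation}

    \emph{Step 2: A test function.}
    Define
    \[
        b_{vi} \coloneqq F_i(z_v) - F_i(y_v) + \ip{\nabla F_i(z_v)}{h_v} + \eta s_v \norm{e_{vi}}.
    \]
    Since $b_{vi} - \phi_{vi} = B_{F_i}(x_v, y_v) + \eta s_v \norm{e_{vi}} - \ip{e_{vi}}{h_v}$, we have
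    \[
        0 \le b_{vi} - \phi_{vi} \le \eta^2 s_v^2/2 + 2\eta s_v \norm{e_{vi}}.
    \]
    By~\eqref{eq:e}, it follows that $\ip{\lambda_v}{b_v - \phi_v} \le 7\eta s_v^2 \le \eps s_v^2/4$.
    Therefore, \eqref{eq:test} and Lemma~\ref{lem:equilibrium}~(iii) imply
    \begin{equation} \label{eq:lower test}
        \cE(\lambda, b) \ge \eps\cQ/4.
    \end{equation}

    We next bound $\cE(\lambda, b)$ from above.
    The first two terms of~$b$ are covered by~\eqref{eq:energy}.
    For the third, fix an edge $\{v, v'\}$.
    Using $\nabla F_{\lambda_v}(z_v) = 0$, \eqref{eq:CS}, and Lemma~\ref{lem:basic}~(iii), we get
    \begin{align*}
        &\sum_i \partial\lambda_i \bigl( \ip{\nabla F_i(z_v)}{h_v} - \ip{\nabla F_i(z_{v'})}{h_{v'}} \bigr) \\
        &\qquad = -\ip{\nabla F_{\lambda_{v'}}(z_v)}{\partial h} + \sum_i \partial\lambda_i \ip{\nabla F_i(z_v) - \nabla F_i(z_{v'})}{h_{v'}} \\
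        &\qquad \le \sqrt{2D} \, \norm{\partial h} + \eta\bar{s}\chi\sqrt{2D}.
    \end{align*}
    For the fourth term, let $\bar{e}_i$ be $e_{vi}$ if $\lambda_{vi} \ge \lambda_{v'i}$, and $e_{v'i}$ otherwise.
    Then,
    \[
        \bigl| s_v\norm{e_{vi}} - s_{v'}\norm{e_{v'i}} \bigr| \le \abs{\partial s} \norm{\bar{e}_i} + \bar{s} \bigl( \norm{\partial y} + \norm{\nabla F_i(z_v) - \nabla F_i(z_{v'})} \bigr),
    \]
    and $\sum_i \bar{\lambda}_i \norm{\bar{e}_i}^2 \le 18\bar{s}^2$ by~\eqref{eq:e}.
    So, \eqref{eq:CS} and Lemma~\ref{lem:basic}~(iii) show that the fourth term contributes at most $C\eta\bar{s}\chi(\abs{\partial s} + \norm{\partial y} + \sqrt{D})$ on this edge.

    \emph{Step 3: The bound on $\Lambda$.}
    Summing over the edges and using~\eqref{eq:Pythagoras} and~\eqref{eq:lower test}, we arrive at
    \[
        \cD + \frac{\eps}{4}\cQ \le \cE(x) + \abs{\cE(\nu, y)} + \sqrt{2\cD\cE(x)} + C\eta \Bigl( \sum \omega\bar{s}^2\chi^2 \Bigr)^{1/2} \sqrt{T}.
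    \]
    By~\eqref{eq:loss} and Lemma~\ref{lem:entropy}, this gives
    \[
        T \le C\sqrt{\eps^{-1} \log(1/\eta) \, T\cE(x)} + C\eta M \eps^{-1/2} T.
    \]
    Choose $\eta \coloneqq c\eps/M$, with $c$ so small that the last term is at most~$T/2$.
    Then, $T \le C\eps^{-1}\log(M/\eps)\cE(x)$, and hence
    \[
        \Lambda^2 \le \Lambda_*^2 \coloneqq C\eps^{-1}\log(M/\eps).
    \]

    \emph{Step 4: Passing to the whole space.}
    For a finite set $W \subseteq H$ and $\delta > 0$, consider the maps $\lambda \colon H \to \Delta^m$ such that, for all $x, x' \in W$ and all~$i$,
    \begin{gather*}
        D(\lambda(x), \lambda(x')) \le \Lambda_*^2\norm{x - x'}^2, \\
        F_i(x) - F_i(z(\lambda(x))) \ge (1 - \eps)u_0(x) - \eps\delta.
    \end{gather*}
    We have shown that such maps exist.
    They form a closed subset of the compact product space $(\Delta^m)^H$, and this subset shrinks as $W$ grows and $\delta$ decreases.
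    Hence, one map $\lambda$ works for all $W$ and~$\delta$.
    By Lemma~\ref{lem:basic}~(i) and~(iii), $R(x) \coloneqq z(\lambda(x))$ has the required properties.
\end{proof}

\section{Optimality of the Lipschitz constant} \label{sec:lower}
We now construct problems for which the double logarithm is necessary.
The variables are split as $x = (p, \xi)$.
Large linear terms prevent any Pareto improvement from moving~$p$ appreciably.
Pareto optimality and Lipschitz continuity then force~$\xi$ to follow prescribed points, which oscillate at $k$ different scales.
Only $\exp(\exp(Ck))$ objectives are needed for this.

\subsection{A graph that is locally a tree}
Fix an integer $k \ge 4$, and put $N \coloneqq 4^k$.
By Theorem~\ref{thm:girth}, there is a $3$-regular graph~$\Gamma$ with no cycle of length at most~$3N$, whose edge set~$E$ has at most $2^{CN}$ elements.
Fix a vertex of~$\Gamma$.
Each walk from that vertex determines the set $v \subseteq E$ of edges that it uses an odd number of times, and $v$ determines the endpoint~$\gamma(v)$ of the walk.
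Let $V$ be the collection of these sets, with the metric
\[
    d(v, v') \coloneqq \abs{v \mathbin{\triangle} v'} = \norm{\mathbf{1}_v - \mathbf{1}_{v'}}^2.
\]
We call $v$ and $v'$ adjacent if $d(v, v') = 1$.

If $1 \le d(v, v') \le 3N$, then $v \mathbin{\triangle} v'$ is a nonempty forest in which only $\gamma(v)$ and $\gamma(v')$ can have odd degree.
So, it is a path between them.
Conversely, every path from~$\gamma(v)$ gives an element of~$V$ in this way.
Therefore, for $1 \le d \le 3N$, each $v$ has exactly $3 \cdot 2^{d - 1}$ points at distance~$d$, and it is joined to each of them by $d$ steps between adjacent points.
Moreover, every ball of radius~$N$ in~$V$ is isometric to a ball of radius~$N$ in the $3$-regular tree.

Part~(i) of the next lemma is the spectral gap of that tree~\cite{Kesten}.

\begin{lemma} \label{lem:graph}
    The following statements hold.
    \begin{enumerate}
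        \item[(i)] Let $\theta_v \in \setR^V$, $v \in V$, satisfy $\theta_v(w) = 0$ whenever $d(v, w) \ge N$.
        Then, the mean of $\norm{\theta_v}^2$ over~$V$ is at most $9$ times the mean of $\norm{\theta_v - \theta_{v'}}^2$ over adjacent pairs.
        \item[(ii)] For each $j = 1, \dots, k$, there are unit vectors $g_j(v)$, $v \in V$, in a Euclidean space of dimension at most $2^{CN^2}$ such that
        \[
            \ip{g_j(v)}{g_j(v')} = a_j^{d(v, v')} \quad \text{whenever } d(v, v') \le 2N,
        \]
        where $a_j \coloneqq \exp(-2^{-j})$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    (i): Fix~$w$.
    The function $\varphi(v) \coloneqq \theta_v(w)$ is supported in the interior of a tree rooted at~$w$.
    For a vertex $v$ with parent~$v'$, we have $2\varphi(v)\varphi(v') \le \sqrt{2}\varphi(v)^2 + \varphi(v')^2/\sqrt{2}$.
    Thus, the sum of $(\varphi(v) - \varphi(v'))^2$ over adjacent pairs is at least $(3 - 2\sqrt{2})\sum_v \varphi(v)^2 \ge \sum_v \varphi(v)^2/6$.
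    Now, sum over~$w$ and note that there are $3\abs{V}/2$ adjacent pairs.

    (ii): Let a random set $S \subseteq E$ contain each edge independently with probability $(1 - a_j)/2$.
    For $J \subseteq E$, the mean of $(-1)^{\abs{S \cap J}}$ is $a_j^{\abs{J}}$.
    There are at most $(\abs{E} + 1)^{2N}$ sets $J$ with $\abs{J} \le 2N$.
    By Carath\'eodory's theorem, some probability vector $(\pi_S)$ with at most $2^{CN^2}$ nonzero entries gives the same means for all those~$J$.
    Take $g_j(v) \coloneqq (\sqrt{\pi_S} \, (-1)^{\abs{S \cap v}})_S$.
\end{proof}

Color $V$ greedily with at most $3 \cdot 2^{3N}$ colors so that distinct points of the same color are at distance greater than~$3N$.
For each color~$i$ that is used, let $h_i(v)$ be the distance from~$v$ to the points of that color, and put
\[
    \zeta_i(v) \coloneqq (1 - h_i(v)/N)_+.
\]
If $h \coloneqq h_i(v) \le N$, then the nearest point of color~$i$ is unique.
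Let $v = v_0, v_1, \dots, v_h$ be the path to it.
We denote the indicator vector of $\{v_1, \dots, v_h\}$ by $\iota_i(v) \in \setR^V$, and define
\begin{equation} \label{eq:gbar}
    \bar{g}_{ij}(v) \coloneqq g_j(v) + \sum_{l = 1}^{h} a_j^l \bigl( g_j(v_l) - a_j g_j(v_{l - 1}) \bigr).
\end{equation}
If $h_i(v) > N$, we set $\iota_i(v) \coloneqq 0$ and $\bar{g}_{ij}(v) \coloneqq 0$.

\begin{lemma} \label{lem:features}
    For all $i$, $j$, and $v, v' \in V$ with $d \coloneqq d(v, v')$, we have
    \begin{gather}
        \norm{\zeta_i(v)\bar{g}_{ij}(v) - \zeta_i(v')\bar{g}_{ij}(v')} \le 6\min\{1, 2^{-j}d\}, \label{eq:feature1} \\
        \norm{\zeta_i(v)\iota_i(v) - \zeta_i(v')\iota_i(v')} \le 2\sqrt{d}, \qquad \sqrt{N}\,\abs{\zeta_i(v) - \zeta_i(v')} \le \sqrt{d}. \label{eq:feature2}
    \end{gather}
    Moreover, for any real numbers~$\lambda_i$,
    \begin{equation} \label{eq:feature3}
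        \Bigl\| \sum_i \lambda_i \zeta_i(v) \bigl( \bar{g}_{ij}(v) - g_j(v) \bigr) \Bigr\|^2 \le 2^{1 - j} \Bigl\| \sum_i \lambda_i \zeta_i(v) \iota_i(v) \Bigr\|^2.
    \end{equation}
\end{lemma}
\begin{proof}
    For $1 \le h_i(v) \le N$, formula~\eqref{eq:gbar} gives
    \[
        \bar{g}_{ij}(v) = a_j \bar{g}_{ij}(v_1) + (1 - a_j^2) g_j(v).
    \]
    By induction, $\norm{\bar{g}_{ij}(v)} \le 2$, and so $\norm{\bar{g}_{ij}(v) - \bar{g}_{ij}(v_1)} \le 4 \cdot 2^{-j}$.
    If $\zeta_i$ does not vanish at both of two adjacent points, then they are of the form $v, v_1$.
    Hence, $\zeta_i\bar{g}_{ij}$ changes by at most $4 \cdot 2^{-j} + 2/N \le 6 \cdot 2^{-j}$ between adjacent points.
    This proves~\eqref{eq:feature1} for $d \le 2^j$, and boundedness proves it for larger~$d$.

    We have $\abs{\zeta_i(v) - \zeta_i(v')} \le \min\{1, d/N\} \le \sqrt{d/N}$ and $\norm{\iota_i(v)} \le \sqrt{N}$.
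    These facts give the second inequality in~\eqref{eq:feature2}, and also the first one if $d \ge N$ or $\zeta_i(v)\zeta_i(v') = 0$.
    In the remaining case, $v$ and $v'$ have the same nearest point of color~$i$.
    Then, $\norm{\iota_i(v) - \iota_i(v')} \le \sqrt{d}$, and the first inequality follows again.

    Finally, root the ball of radius~$N$ around~$v$ at~$v$, and let $w^-$ be the parent of $w \neq v$.
    By Lemma~\ref{lem:graph}~(ii), the vector $g_j(w) - a_j g_j(w^-)$ is orthogonal to $g_j(w')$ for every $w'$ in the ball that is neither $w$ nor a descendant of~$w$.
    So, these vectors are pairwise orthogonal, and their squared norm is $1 - a_j^2 \le 2^{1 - j}$.
    With~\eqref{eq:gbar}, this proves~\eqref{eq:feature3}.
\end{proof}

\subsection{The objectives}
Let $\alpha \in (0, 1/40]$ be an absolute constant to be fixed shortly, and put $r_j \coloneqq k + 1 - j$.
The variables are $x = (p, \xi)$ with $p = (p_0, p_1, \dots, p_k)$ and $\xi = (\xi^1, \xi^2, \xi^3)$.
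Here, $p_0 \in \setR^E$, $\xi^1 = (\xi^1_1, \dots, \xi^1_k)$, $\xi^2 \in \setR^V$, and $\xi^3 \in \setR$, while $p_j$ and $\xi^1_j$ lie in the space of~$g_j$.
For $v \in V$, define
\begin{gather*}
    p_0(v) \coloneqq \mathbf{1}_v, \qquad p_j(v) \coloneqq \sqrt{2^j/k} \; g_j(v), \\
    \xi^1_j(v) \coloneqq \alpha\sqrt{r_j} \, p_j(v), \qquad \xi^2(v) \coloneqq 0, \qquad \xi^3(v) \coloneqq 0,
\end{gather*}
and let $x_v \coloneqq (p(v), 0)$ and $z_v \coloneqq (p(v), \xi(v))$.
Note that $\norm{\xi(v)}^2 \le 2^{k + 1}$.

Let $d \coloneqq d(v, v') \ge 1$, let $j_0$ be the smallest positive integer with $2^{j_0} \ge d$, and put $r \coloneqq (k + 1 - j_0)_+$.
We have $2(1 - e^{-t}) \le 2t$ for $t \ge 0$ and $2(1 - e^{-t}) \ge t$ for $t \in [0, 1]$.
Therefore,
\begin{equation} \label{eq:distances}
    \begin{aligned}
        \norm{p(v) - p(v')}^2 &\ge d, \qquad \norm{\xi^1(v) - \xi^1(v')}^2 \ge \frac{\alpha^2 r^2}{2k} \, d, \\
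        \norm{p(v) - p(v')}^2 &\le 3d \quad \text{if } d \le 2N.
    \end{aligned}
\end{equation}

For each color~$i$, define $Y_i^1 = (Y^1_{i1}, \dots, Y^1_{ik})$, $Y_i^2$, and $Y_i^3$ by
\begin{gather*}
    Y^1_{ij}(v) \coloneqq \alpha\sqrt{r_j 2^j/k} \; \zeta_i(v) \bar{g}_{ij}(v), \\
    Y^2_i(v) \coloneqq \alpha\zeta_i(v)\iota_i(v), \qquad Y^3_i(v) \coloneqq \alpha\sqrt{N}(1 - \zeta_i(v)).
\end{gather*}
If $i$ is the color of~$v$, then $Y_i^t(v) = \xi^t(v)$ for $t = 1, 2, 3$.

\begin{lemma} \label{lem:potentials}
    If $\alpha$ is a sufficiently small absolute constant, then for each color~$i$ and $t = 1, 2, 3$, there is a function $\psi_i^t(p, \xi^t)$ with a $1/20$-Lipschitz gradient such that
    \[
        \nabla_{\xi^t} \psi_i^t(p(v), \xi^t(v)) = Y_i^t(v) \quad \text{for all } v \in V.
    \]
\end{lemma}
\begin{proof}
    For $t = 2, 3$, apply Corollary~\ref{cor:normal} with $Z = \{\xi^t = 0\}$ and $U_v = (0, Y_i^t(v))$, using~\eqref{eq:feature2} and~\eqref{eq:distances}.

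    For $t = 1$, the points $(p(v), \xi^1(v))$ lie in the subspace~$Z$ given by $\xi^1_j = \alpha\sqrt{r_j}\,p_j$, $j = 1, \dots, k$.
    Let $U_v$ have $p_0$-component~$0$, $p_j$-component $-\alpha\sqrt{r_j}\,Y^1_{ij}(v)$, and $\xi^1_j$-component $Y^1_{ij}(v)$.
    Then, $U_v \in Z^\perp$.
    With $d$, $j_0$, and $r$ as above, we have $r_j \le r + \abs{j - j_0}$ and $2^j\min\{1, 4^{-j}d^2\} \le 2d \cdot 2^{-\abs{j - j_0}}$.
    Hence, \eqref{eq:feature1} gives
    \begin{align*}
        \norm{U_v - U_{v'}}^2 &\le 72\alpha^2 d \sum_{j = 1}^k \Bigl( 1 + \frac{\alpha^2 r_j^2}{k} \Bigr) 2^{-\abs{j - j_0}} \le C\alpha^2 d \Bigl( 1 + \frac{\alpha^2 r^2}{k} \Bigr) \\
        &\le C\alpha^2 \bigl( \norm{p(v) - p(v')}^2 + \norm{\xi^1(v) - \xi^1(v')}^2 \bigr),
    \end{align*}
    where the last step uses~\eqref{eq:distances}.
    For small~$\alpha$, Corollary~\ref{cor:normal} applies.
\end{proof}

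We fix such an~$\alpha$, and put
\[
    f_i(x) \coloneqq \frac{1}{2}\norm{x}^2 - \sum_{t = 1}^3 \psi_i^t(p, \xi^t).
\]
The objectives are the functions
\begin{equation} \label{eq:objectives}
    f_i(x) + Kp^{(l)} \quad \text{and} \quad f_i(x) - Kp^{(l)},
\end{equation}
where $i$ ranges over the colors, $p^{(l)}$ ranges over the scalar coordinates of~$p$, and $K$ is large.
They satisfy our assumptions with $\mu = 2/3$ and $L = 4/3$.
Their number is at most $2^{CN^2} \le \exp(\exp(Ck))$.

\subsection{The lower bound}
\begin{proposition} \label{prop:forced}
    If $K$ is sufficiently large, then the objectives~\eqref{eq:objectives} satisfy $u_0(x_v) \le 2^{k + 1}$ for all~$v$.
    Moreover, suppose that Pareto optimal points $\hat{z}_v = (\hat{p}_v, \hat{\xi}_v)$ are no worse than~$x_v$ in any objective, and that
    \[
        \norm{\hat{\xi}_v - \hat{\xi}_{v'}} \le \Lambda\norm{p(v) - p(v')} \quad \text{for all } v, v' \in V.
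    \]
    Then, $1 + \Lambda \ge c\sqrt{k}$.
\end{proposition}
\begin{proof}
    Comparing the objectives at $\hat{z}_v$ and~$x_v$ gives $K\abs{\hat{p}_v^{(l)} - p^{(l)}(v)} \le f_i(x_v) - \min f_i$.
    So, $\norm{\hat{p}_v - p(v)} \le 1$ for large~$K$.
    If $i$ is the color of~$v$, then $\nabla_\xi f_i(z_v) = 0$.
    Hence, as soon as $K \ge \norm{\nabla_p f_i(z_v)}_1$, the point $z_v$ minimizes a weighted sum of the objectives.
    Applying~\eqref{eq:Bregman} to that sum, we get
    \begin{equation} \label{eq:crude}
        u_0(x_v) \le \norm{\xi(v)}^2 \le 2^{k + 1}, \qquad \norm{\hat{z}_v - z_v}^2 \le 2\norm{\xi(v)}^2 \le 2^{k + 2}.
    \end{equation}

    Since $\hat{z}_v$ is Pareto optimal, there is a probability vector $\lambda_v$ on the colors with $\sum_i \lambda_{vi} \nabla_\xi f_i(\hat{z}_v) = 0$.
    Define
    \[
        Y_v^t \coloneqq \sum_i \lambda_{vi} Y_i^t(v), \qquad \bar{\zeta}_v \coloneqq \sum_i \lambda_{vi} \zeta_i(v), \qquad \theta_v \coloneqq \sum_i \lambda_{vi} \zeta_i(v) \iota_i(v).
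    \]
    We have $\hat{\xi}_v^t = \sum_i \lambda_{vi} \nabla_{\xi^t}\psi_i^t(\hat{p}_v, \hat{\xi}_v^t)$.
    Thus, Lemma~\ref{lem:potentials} gives $\norm{\hat{\xi}_v^t - Y_v^t} \le (1 + \norm{\hat{\xi}_v^t - \xi^t(v)})/20$, and consequently
    \begin{equation} \label{eq:block}
        \norm{\hat{\xi}_v^t - Y_v^t} \le \frac{1}{19} \bigl( 1 + \norm{Y_v^t - \xi^t(v)} \bigr), \qquad t = 1, 2, 3.
    \end{equation}
    We use the three blocks in reverse order.

    For $t = 3$, we have $Y_v^3 = \alpha 2^k(1 - \bar{\zeta}_v)$.
    By~\eqref{eq:crude} and~\eqref{eq:block}, $Y_v^3 \le C2^{k/2}$, and so
    \begin{equation} \label{eq:steering}
        (1 - \bar{\zeta}_v)\norm{\xi^1(v)} \le C.
    \end{equation}

    For $t = 2$, we have $Y_v^2 = \alpha\theta_v$.
    For adjacent points, \eqref{eq:distances} and~\eqref{eq:block} give
    \[
        \alpha\norm{\theta_v - \theta_{v'}} \le \sqrt{3}\Lambda + \frac{1}{19} \bigl( 2 + \alpha\norm{\theta_v} + \alpha\norm{\theta_{v'}} \bigr).
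    \]
    Let $\Theta$ be the root mean square of $\norm{\theta_v}$ over~$V$.
    Lemma~\ref{lem:graph}~(i) yields $\alpha\Theta \le 3\sqrt{3}\Lambda + (6/19)(1 + \alpha\Theta)$, and therefore
    \begin{equation} \label{eq:Theta}
        \Theta \le C(1 + \Lambda).
    \end{equation}

    For $t = 1$, the $j$th component of $Y_v^1 - \bar{\zeta}_v\xi^1(v)$ is
    \[
        \alpha\sqrt{r_j 2^j/k} \, \sum_i \lambda_{vi}\zeta_i(v) \bigl( \bar{g}_{ij}(v) - g_j(v) \bigr).
    \]
    By~\eqref{eq:feature3}, its squared norm is at most $2\norm{\theta_v}^2$.
    Together with~\eqref{eq:block} and~\eqref{eq:steering}, this gives
    \begin{equation} \label{eq:close}
        \norm{\hat{\xi}_v^1 - \xi^1(v)} \le C\bigl( 1 + \sqrt{k}\,\norm{\theta_v} \bigr).
    \end{equation}

    Finally, take pairs with $d(v, v') = k$.
    For them, $r \ge k - \log_2 k \ge k/2$ in~\eqref{eq:distances}, so
    \[
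        \frac{\alpha k}{\sqrt{8}} \le \norm{\xi^1(v) - \xi^1(v')} \le \Lambda\sqrt{3k} + \norm{\hat{\xi}_v^1 - \xi^1(v)} + \norm{\hat{\xi}_{v'}^1 - \xi^1(v')}.
    \]
    Each point belongs to the same number of such pairs.
    Averaging over them and using~\eqref{eq:Theta} and~\eqref{eq:close}, we obtain $k \le C\sqrt{k}(1 + \Lambda)$.
\end{proof}

\begin{theorem} \label{thm:lower}
    For every $m \ge 2$ and $\kappa \ge 2$, there is a problem~\eqref{eq:MOP} with $m$ objectives on a finite-dimensional space and $L/\mu = \kappa$ that has no Pareto improvement map with Lipschitz constant less than $c\sqrt{\kappa\log\log(16m)}$.
\end{theorem}
\begin{proof}
    Repeating objectives changes nothing, so it is enough to use at most~$m$ of them.
    If $m$ exceeds a suitable absolute constant, we can take the objectives~\eqref{eq:objectives} with $k \ge c\log\log(16m)$.
    Proposition~\ref{prop:forced} then gives $\Lambda \ge c\sqrt{\log\log(16m)}$.

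    For the remaining values of~$m$, take the two objectives $(p^2 + \xi^2)/2 - p\xi/3 \pm Kp$ on~$\setR^2$, which also have $\mu = 2/3$ and $L = 4/3$.
    Their Pareto optimal points satisfy $\xi = p/3$.
    For large~$K$, any improvement of the points $(0, 0)$ and $(4, 0)$ moves~$p$ by at most~$1$.
    So, the inequality in Proposition~\ref{prop:forced}, written for these two points, forces $\Lambda \ge 1/6$.

    In either case, replace each objective $F_i(p, \xi)$ by $F_i(\sqrt{\kappa/2}\,p, \xi)$.
    The new problem has $\mu = 2/3$ and $L = 2\kappa/3$.
    The distances between the starting points are divided by $\sqrt{\kappa/2}$, whereas the $\xi$-components of their Pareto improvements are unchanged.
    This multiplies the lower bound by $\sqrt{\kappa/2}$.
\end{proof}

\section{Problems with infinitely many objectives} \label{sec:infinite}
The proof of Theorem~\ref{thm:upper} depends on~$m$ only through Lemma~\ref{lem:entropy}.
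Without that lemma, we can still come within a logarithm of Lipschitz continuity.

\begin{theorem} \label{thm:infinite upper}
    Let $I$ be arbitrary, and assume that bounded subsets of~$X^*$ are relatively compact, as is the case when $H$ is finite-dimensional.
    For every $\beta > 1/2$, there is a map $R \colon H \to X^*$ such that $F_i(R(x)) \le F_i(x) - u_0(x)/2$ for all $i$ and~$x$, and~\eqref{eq:modulus} holds with $A = C_\beta\kappa$.
    The constant $C_\beta$ depends only on~$\beta$.
\end{theorem}
\begin{proof}
    First, let $I$ be finite, and use the notation of Section~\ref{sec:upper} with $L = 1$ and $\eps = 1/2$.
    For each pair, put $\ell \coloneqq \log(e + \bar{s}/\norm{\partial x})$, and apply Lemma~\ref{lem:equilibrium} with $\rho \coloneqq \norm{\partial x}^2\ell^{2\beta}$.
    Let $\mathcal{R} \coloneqq \sum \omega\rho$ and $T \coloneqq \mathcal{R} + \cD + \cQ$.
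    Then, $\cE(x) \le \mathcal{R}$ and $\cD = \Lambda^2\mathcal{R}$.
    We take $y = x$.
    By~\eqref{eq:test} with $b = \phi$, Lemma~\ref{lem:equilibrium}~(iii), and~\eqref{eq:energy}, we have
    \begin{equation} \label{eq:infinite energy}
        \cD + \cQ/4 \le \cE(x) + \abs{\cE(\nu, x)}.
    \end{equation}

    For $j \ge 0$, let $\cE_j$ be the part of~$\cE$ formed by the edges with $2^j \le \ell < 2^{j + 1}$.
    Let $\sigma_v$ be the total weight of those edges at~$v$, and put $\eta \coloneqq \exp(-2^{j + 1})$.
    On those edges, $\eta\bar{s} \le \norm{\partial x}$, so $\eta^2\sum_v \sigma_v s_v^2 \le 2\cE(x)$.
    Lemma~\ref{lem:smoothing} applies with $a \coloneqq z$, and $\cE(z) \le \kappa\cD$ by Lemma~\ref{lem:basic}~(iii).
    Hence,
    \[
        \cE_j(\nu) \le 2\cE(\tilde{\nu}) + 4\sum_v \sigma_v\norm{\tilde{\nu}_v - \nu_v}^2 \le C2^j\kappa T.
    \]
    Since $\sum_j 2^{2\beta j}\cE_j(x) \le \mathcal{R}$, the Cauchy--Schwarz inequality gives
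    \[
        \abs{\cE(\nu, x)} \le C\sqrt{\kappa T}\sum_j \sqrt{2^j\cE_j(x)} \le C\sqrt{\kappa T\mathcal{R}} \, \Bigl( \sum_j 2^{(1 - 2\beta)j} \Bigr)^{1/2}.
    \]
    The last series converges, and~\eqref{eq:infinite energy} implies that $\Lambda^2 \le C_\beta\kappa$.
    Lemma~\ref{lem:basic}~(iii) and the compactness argument in Step~4 of Theorem~\ref{thm:upper} complete the finite case.

    For general~$I$ and finite nonempty $J \subseteq I$, let $u_0^J \ge u_0$ be the merit function of the objectives indexed by~$J$.
    Their Pareto set is contained in~$X^*$.
    The level sets of each $F_i$ are weakly compact, so the finite intersection property shows that $u_0^J$ decreases pointwise to~$u_0$ as $J$ grows.
    In particular, $\sqrt{u_0}$ is Lipschitz continuous and $X^*$ is closed.
    Consider the maps $R \colon H \to X^*$ that lower each $F_i$, $i \in J$, by at least~$u_0/2$ and satisfy~\eqref{eq:modulus} with $u_0^J$ in place of~$u_0$.
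    By the finite case and our assumption on~$X^*$, they form a nonempty compact set in the product topology.
    These sets decrease as $J$ grows, and any map in their intersection has the required properties.
\end{proof}

Because $u_0$ is bounded on bounded sets, this map has modulus of continuity $O(t\log^\beta(1/t))$ on each of them as $t \searrow 0$.
It is therefore locally H\"older continuous with every exponent less than~$1$.
The next theorem shows that the threshold $1/2$ in~\eqref{eq:modulus} cannot be lowered.

\begin{theorem} \label{thm:infinite lower}
    There is a problem~\eqref{eq:MOP} on a separable Hilbert space, with $\kappa = 2$ and a compact Pareto set, that has the following property.
    For every $\beta \in [0, 1/2)$ and $A > 0$, no Pareto improvement map satisfies~\eqref{eq:modulus} on a neighborhood of any Pareto optimal point.
    In particular, no such map is locally Lipschitz continuous.
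\end{theorem}
\begin{proof}
    For $k \ge 4$, let $F^k_i$, $i \in I_k$, be the objectives~\eqref{eq:objectives}, defined on a Euclidean space~$H_k$.
    Subtract constants so that $F_i^k(0) = 0$, and replace $F_i^k$ by $t_k^2 F_i^k(\cdot/t_k)$.
    This preserves $\mu$, $L$, and the validity of~\eqref{eq:modulus}.
    Choose $t_k > 0$ so small that the gradients at the origin and the rescaled points~$x_v$ all have norm at most~$2^{-k}$.
    On the Hilbert sum $H \coloneqq \bigoplus_k H_k$, consider the objectives
    \[
        x = (x^k)_k \mapsto \sum_k F^k_{i_k}(x^k), \qquad (i_k)_k \in \prod_k I_k.
    \]
    The series converge, and the objectives have $\mu = 2/3$ and $L = 4/3$.
    The indices~$i_k$ can be chosen independently, so $u_0(x)$ is the sum of the merit functions of the components.
    Thus, $X^*$ is the product of their Pareto sets.
    The $k$th factor is compact and lies in the ball of radius $2^{-k}/\mu$, so $X^*$ is compact.

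    Suppose that a Pareto improvement map~$R$ satisfies~\eqref{eq:modulus} near $\bar{x} \in X^*$.
    Let $x$ agree with~$\bar{x}$ outside the $k$th component.
    Since $R(x)$ is no worse than~$x$ in any objective,
    \[
        \sum_l \max_{i \in I_l} \bigl\{ F_i^l(R(x)^l) - F_i^l(x^l) \bigr\} \le 0.
    \]
    The terms with $l \neq k$ are nonnegative, because $x^l$ is Pareto optimal.
    Hence, $R(x)^k$ is a Pareto improvement of~$x^k$ for the $k$th problem.
    For large~$k$, all the points~$x$ with $x^k = t_k x_v$ lie in the given neighborhood.
    Before rescaling, we have $\norm{x_v - x_{v'}} \ge 1$ for $v \neq v'$ and $u_0(x_v) \le 2^{k + 1}$.
    So, \eqref{eq:modulus} gives the hypothesis of Proposition~\ref{prop:forced} with $\Lambda = CAk^\beta$.
    For large~$k$, this contradicts $1 + \Lambda \ge c\sqrt{k}$.
\end{proof}

\section{Conclusion}
For unconstrained problems with $m \ge 2$ smooth strongly convex objectives and $\kappa \ge 2$, we showed that the best dimension-free Lipschitz constant of Pareto improvement has order $\sqrt{\kappa\log\log(16m)}$.
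Requiring a decrease of half of the merit function does not change this order.
For infinitely many objectives with a compact Pareto set, Lipschitz continuity can fail, and $1/2$ is the threshold for the exponent in~\eqref{eq:modulus}.

Three questions remain open.
The first is whether a map with the optimal constant can be evaluated efficiently.
The second is how the constant behaves when the number of variables is fixed and the number of objectives grows.
The third is whether~\eqref{eq:modulus} can be achieved with $\beta = 1/2$.

\end{document}
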